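# Trees, random oracles and learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a Martin-Löf random oracle permits BC-learning of all recursive functions if and only if it is high or is not 2-random. The proof rests on a characterization of BC-learning with an arbitrary oracle by isolated branches on sequences of recursive trees. We also characterize the oracles that can turn an upper bound on a program for a recursive $\{0,1\}$-valued function into a tree, recursive in the oracle, that isolates the function. A Martin-Löf random oracle can do so if and only if it is not 2-random. Finally, we consider Podnieks' theorem that BC-learning and next-value prediction coincide on classes of recursive functions. It holds relative to every Martin-Löf random oracle, but relative to some other oracle it fails even for the class of all recursive functions.

## 1. Introduction

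In inductive inference [5,10], a learner reads the values $f(0),f(1),\dots$ of a recursive function and keeps proposing programs for it. The learner succeeds in the explanatory sense (EX) if it settles on one correct program, and in the behaviorally correct sense (BC) if only finitely many of its proposals are wrong. Under neither criterion can the class REC of all recursive functions be learned, and a basic question is what kind of nonrecursive information closes this gap. So let the learner consult an oracle $A$, while its proposals remain ordinary programs without an oracle. The resulting criteria are written $\mathrm{EX}[A]$ and $\mathrm{BC}[A]$.

Adleman and Blum [1] proved that $\mathrm{REC}\in\mathrm{EX}[A]$ if and only if $A$ is high. Fortnow et al. [8] showed that the same equivalence holds for BC when $A$ is r.e., but that there is also a low oracle $A$ with $\mathrm{REC}\in\mathrm{BC}[A]$; see also Kummer and Stephan [14]. We call oracles with the latter property omniscient. Pitt's simulation of probabilistic learners by finite teams [19] implies that the omniscient oracles form a null class. One might therefore expect that a random oracle is omniscient only when it happens to be high.

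This expectation is wrong, and our main result says exactly where it fails. A Martin-Löf random oracle is omniscient if and only if it is high or is not 2-random, that is, not random relative to the halting problem. Among the Martin-Löf random oracles that are not high, those with the weaker form of randomness learn all recursive functions, and those with the stronger form do not.

Our starting point is the work of Merkle and Stephan [16], who describe BC by isolated branches on uniformly recursive sequences of trees. We give a description that remains correct in the presence of any oracle. A class of recursive $\{0,1\}$-valued functions is in $\mathrm{BC}[A]$ if and only if $A$ computes a sequence of indices of recursive trees such that each member of the class is isolated on almost all of these trees. Thus an oracle serves only to supply, without seeing any data, the kind of additional information studied in [4,16].

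Freivalds and Wiehagen [9] considered another kind of additional information, an upper bound on a program for the function. We prove that an oracle can convert such bounds into isolating trees if and only if it can enumerate, for every $n$, a cofinite set of numbers of Kolmogorov complexity greater than $n$. By a result of Kjos-Hanssen et al. [13], finding one such number for every $n$ amounts to computing a diagonally nonrecursive function, which every Martin-Löf random oracle can do. We show that a Martin-Löf random oracle can find cofinitely many if and only if it is not 2-random. Miller [17] and Nies et al. [18] had characterized 2-randomness by the complexity of the initial segments of the oracle. Our argument uses tools from that line of work, namely an observation of Vereshchagin [22] and a covering theorem of Conidis [6], both as presented by Bienvenu et al. [3].

The characterization of BC in [16] depends on Podnieks' theorem [20] that BC-learning is equivalent to predicting almost all values by a partial recursive function. In the last section we show that, for classes of recursive functions, this theorem relativizes to every Martin-Löf random oracle. We then construct an oracle that predicts all recursive functions but is not omniscient.

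For arbitrary oracles we obtain the tree characterization of omniscience and a sufficient condition. We do not obtain a description of all omniscient oracles by familiar classes of degrees.

## 2. Notation and some basic facts

Every class to be learned or predicted consists of total recursive functions. We use the standard numberings $\varphi_e$ and $W_e$. The halting problem is $K$, and $K_s$ and $W_{e,s}$ are the finite parts enumerated within $s$ steps. We write $f\restriction n$ for $f(0)\dots f(n-1)$ and $\preceq$ for the prefix relation. Sets are identified with binary sequences, and finite objects with their codes.

**Definition 2.1.** Let $A$ be an oracle and let $\mathcal S\subseteq\mathrm{REC}$.

- $\mathcal S\in\mathrm{BC}[A]$ if there is a total $A$-recursive function $M$ such that for every $f\in\mathcal S$ we have $\varphi_{M(f\restriction n)}=f$ for almost all $n$.
- $\mathcal S\in\mathrm{NV}''[A]$ if there is a partial $A$-recursive function $\gamma$ such that for every $f\in\mathcal S$ we have $\gamma(f\restriction n){\downarrow}=f(n)$ for almost all $n$.
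- $A$ is OMNISCIENT if $\mathrm{REC}\in\mathrm{BC}[A]$.

Letting $\gamma(\sigma)=\varphi_{M(\sigma)}(|\sigma|)$ shows that $\mathrm{BC}[A]\subseteq\mathrm{NV}''[A]$.

**Remark 2.2.** Code $f$ by the binary sequence $0^{f(0)}10^{f(1)}1\dots$. Data, programs and predictions can be translated effectively in both directions. For example, to predict the next value of $f$, one iterates a predictor for the code until it predicts a 1. So a class is in $\mathrm{BC}[A]$ or in $\mathrm{NV}''[A]$ if and only if the class of its codes is. In particular, REC can be replaced by the class $\mathrm{REC}_{0,1}$ of recursive $\{0,1\}$-valued functions. From now on, strings, trees and functions to be learned are binary.

**Definition 2.3.** Let $T$ be a tree and let $[T]$ be the class of its infinite branches. A function $f$ is ON $T$ if $f\in[T]$. A string is DEAD on $T$ if no member of $[T]$ extends it. Let $f^x$ be the string $f\restriction x$ followed by the bit $1-f(x)$. The function $f$ is ISOLATED on $T$, or in $[T]$, if it is on $T$ and $f^x$ is dead on $T$ for almost all $x$.

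By König's Lemma, $\tau$ is dead on $T$ if and only if, for some $\ell$, the tree $T$ contains no string of length $\ell$ compatible with $\tau$. So being dead is r.e. in $T$.

Let $T_i$ be the recursive tree of all $\tau$ that have no prefix in $W_{i,|\tau|}$. Every $\Pi^0_1$ class, that is, every class given by an r.e. set of forbidden prefixes, equals $[T_i]$ for an effectively obtainable $i$. In the same way, uniformly $A$-r.e. sets of forbidden prefixes yield a uniformly $A$-recursive sequence of trees. The following is a binary form of [16, Lemma 2.2].

**Lemma 2.4.** *There is a recursive function $\mathrm{ib}$ with the following property. If $\sigma\preceq f\in[T_i]$, then $\varphi_{\mathrm{ib}(i,\sigma)}$ is the restriction of $f$ to the places where all members of $[T_i]$ that extend $\sigma$ agree.*

**Proof.** On input $x$, search for a bit $y$ such that all members of $[T_i]$ extending $\sigma$ have value $y$ at $x$. By compactness this is an r.e. condition. $\square$

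We use the following standard facts; see [7]. An oracle $A$ is HIGH if $K'\le_T A'$. By Martin's theorem, this holds if and only if some $A$-recursive function dominates all recursive functions.

Fix a universal prefix-free oracle machine. Let $H^B$ be the associated Kolmogorov complexity relative to $B$, and let $H=H^\emptyset$. An oracle $A$ is Martin-Löf random relative to $B$ if and only if $\ell-H^B(A\restriction\ell)$ is bounded from above. It is 2-RANDOM if it is Martin-Löf random relative to $K$.

We write $\mu$ for the uniform measure, $[\rho]$ for the class of sequences extending $\rho$, and $\mu_\rho(E)=2^{|\rho|}\mu(E\cap[\rho])$. If $V_0,V_1,\dots$ are uniformly $K$-effectively open and $\sum_k\mu(V_k)<\infty$, then a 2-random oracle lies in only finitely many $V_k$.

Conidis' theorem [6], in the form of [3, Theorem 6], states the following. Let $0<\varepsilon<\varepsilon'$ be rational, and let $G_0,G_1,\dots$ be uniformly effectively open sets of measure at most $\varepsilon$. Then some $K$-effectively open set of measure at most $\varepsilon'$ contains every sequence that lies in almost all $G_x$. An index for this set can be computed from $\varepsilon$, $\varepsilon'$ and an index for the sequence.

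**Lemma 2.5.** *Let $A$ be 2-random. For every $k$, let $G_{k,0},G_{k,1},\dots$ be uniformly effectively open sets of measure at most $2^{-k}$, where an index for this sequence can be computed from $k$ with oracle $K$. Then for almost all $k$ there are infinitely many $x$ with $A\notin G_{k,x}$.*

**Proof.** Apply Conidis' theorem to the $k$th sequence with $\varepsilon'=2^{1-k}$. The resulting sets are uniformly $K$-effectively open and have summable measures, so only finitely many contain $A$. $\square$

## 3. Characterizations of learning and prediction with oracles

An oracle can present a sequence of trees in two ways. It can compute indices of recursive trees, or it can merely decide membership in the trees. The first way corresponds to learning and the second to prediction.

**Theorem 3.1.** *For every oracle $A$ and every class $\mathcal S\subseteq\mathrm{REC}_{0,1}$, the following conditions are equivalent.*

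- (a) *$\mathcal S\in\mathrm{BC}[A]$.*
- (b) *There is an $A$-recursive function $g$ such that every $f\in\mathcal S$ is isolated on $T_{g(m)}$ for almost all $m$.*
- (c) *There is an $A$-recursive function $g$ of two arguments such that for every $f\in\mathcal S$,*
  - (i) *for some $n$, the function $f$ is on all trees of the row $T_{g(n,0)},T_{g(n,1)},\dots$, and*
  - (ii) *for every such $n$, the function $f$ is isolated on some tree of this row.*

**Proof.** (a) $\Rightarrow$ (b): Let $M$ learn $\mathcal S$. From the values of $M$ on the strings of length $m$, compute an index $g(m)$ such that
$$[T_{g(m)}]=\{X:\text{there is no }x\text{ with }\varphi_{M(X\restriction m)}(x){\downarrow}\ne X(x)\}.$$
If $M(f\restriction m)$ is a program for $f$, then $f$ is the unique member of this class that extends $f\restriction m$.

(b) $\Rightarrow$ (c): Let row $n$ consist of the trees $T_{g(m)}$ with $m\ge n$.

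(c) $\Rightarrow$ (a): On an input $\sigma$ of length $s$, look for the least $n\le s$ such that $\sigma\in T_{g(n,k)}$ for all $k\le s$. Output $\mathrm{ib}(i,\sigma)$, where $[T_i]=\bigcap_{k\le s}[T_{g(n,k)}]$. If there is no such $n$, output 0.

Fix $f\in\mathcal S$ and the least $n$ as in (i). Each earlier row has a tree that omits a prefix of $f$, so the learner selects row $n$ on all sufficiently long $\sigma\preceq f$. By (ii), for all sufficiently long $\sigma\preceq f$ the function $f$ is the only member of the intersection that extends $\sigma$. The output is then correct by Lemma 2.4. $\square$

**Theorem 3.2.** *A class $\mathcal S\subseteq\mathrm{REC}_{0,1}$ is in $\mathrm{NV}''[A]$ if and only if there is a uniformly $A$-recursive sequence $U_0,U_1,\dots$ of trees such that every $f\in\mathcal S$ is isolated on almost all $U_m$.*

**Proof.** ($\Rightarrow$): Given a predictor $\gamma$, let $[U_m]$ consist of all $X$ for which there is no $x\ge m$ with $\gamma(X\restriction x){\downarrow}\ne X(x)$. If $\gamma$ predicts $f(x)$ correctly for all $x\ge m$, then $f$ is isolated on $U_m$.

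($\Leftarrow$): On an input $\sigma$ of length $s$, look for the least $n\le s$ such that $\sigma$ belongs to all of $U_n,\dots,U_s$. Then search for a bit $y$ such that $\sigma(1-y)$ is dead on one of these trees, and predict $y$. On long prefixes of $f\in\mathcal S$, the selected $n$ is the least number such that $f$ is on all $U_m$ with $m\ge n$. The correct extension is dead on none of these trees. The incorrect one is almost always dead on a fixed one of them. $\square$

**Remark 3.3.** The condition in [16, Corollary 3.5(c)] asks that each function be isolated on one tree of a uniformly recursive sequence and be on no other. With uniformly $A$-recursive trees, this condition also describes $\mathrm{NV}''[A]$. Indeed, the proof in [16] builds the trees from a predictor, and this construction relativizes. Its converse direction yields programs with oracle $A$, and these suffice for prediction.

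## 4. Learning with additional information

We now ask which oracles can pass from an upper bound on an index of $f$ to a tree that isolates $f$. The answer involves lower bounds on Kolmogorov complexity.

**Definition 4.1.** Let $A$ be an oracle.

- $A$ BOUNDS COMPLEXITY if there are uniformly $A$-r.e. cofinite sets $L_0,L_1,\dots$ such that $H(x)>n$ for all $x\in L_n$.
- $A$ BOUNDS COMPLEXITY EXPLICITLY if there is an $A$-recursive function $w$ such that $H(x)>n$ for all $x\in W_{w(n,k)}$, and for every $n$ there is a $k$ for which $W_{w(n,k)}$ is cofinite.

The second property implies the first, by taking $L_n=\bigcup_k W_{w(n,k)}$.

Following Wiehagen [23], a learner works STRONG-MONOTONICALLY on $f$ if the partial function computed by each of its hypotheses extends the one computed by the previous hypothesis. If the learner also BC-learns $f$, then all these partial functions are restrictions of $f$.

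**Theorem 4.2.** *Let $A$ be any oracle.*

- (a) *$A$ bounds complexity if and only if there is a uniformly $A$-recursive sequence $U_0,U_1,\dots$ of trees such that every $f\in\mathrm{REC}_{0,1}$ with an index $e\le b$ is isolated on $U_b$. In this case $\mathrm{REC}\in\mathrm{NV}''[A]$.*
- (b) *$A$ bounds complexity explicitly if and only if there is a total $A$-recursive function $M$ such that $M(b,\cdot)$ strong-monotonically BC-learns every $f\in\mathrm{REC}_{0,1}$ with an index $e\le b$. In this case $A$ is omniscient.*

**Proof.** ($\Rightarrow$): Say that $X$ departs from $\varphi_j$ at $x$ if $\varphi_j(y){\downarrow}=X(y)$ for all $y<x$ and $\varphi_j(x){\downarrow}\ne X(x)$. For a set $L$ let
$$R(j,L)=\{X:X\text{ does not depart from }\varphi_j\text{ at any }x\in L\}.$$
Forbidden prefixes for this class can be enumerated from $j$ and an enumeration of $L$.

If a total function $\varphi_e$ departs from $\varphi_j$ at $x$, then $x$ can be found by running the two programs. Hence $H(x)\le\max(e,j)+c$ for a constant $c$. Put $n(b,j)=\max(b,j)+c$. We obtain two properties.

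1. If $H(x)>n(b,j)$ for all $x\in L$, then $R(j,L)$ contains every $f\in\mathrm{REC}_{0,1}$ with an index $e\le b$.
2. If $L$ is cofinite and $\varphi_j\in\mathrm{REC}_{0,1}$, then $\varphi_j$ is isolated in $R(j,L)$.

For (a), let $[U_b]=\bigcap_jR(j,L_{n(b,j)})$. A function with an index $e\le b$ is on $U_b$ by property 1, and is isolated there by property 2 with $j=e$. Thus each member of $\mathrm{REC}_{0,1}$ is isolated on almost all $U_b$, and Theorem 3.2 gives $\mathrm{REC}\in\mathrm{NV}''[A]$.

For (b), let row $b$ consist of recursive trees for the classes
$$R\bigl(j,W_{w(n(b,j),k)}\bigr),\qquad j,k\in\mathbb N.$$
Their indices can be computed with oracle $A$. By property 1, a function with an index $e\le b$ is on all trees of row $b$. By property 2, every member of $\mathrm{REC}_{0,1}$ is isolated on some tree of every row. So $A$ is omniscient by Theorem 3.1(c).

Now let $M(b,\sigma)=\mathrm{ib}(i,\sigma)$, where $[T_i]$ is the intersection of the first $|\sigma|+1$ classes of row $b$. Suppose that $f$ has an index $e\le b$. As $\sigma\preceq f$ grows, the class of members of $[T_i]$ extending $\sigma$ shrinks, always contains $f$, and eventually equals $\{f\}$. By Lemma 2.4, $M(b,\cdot)$ learns $f$ strong-monotonically.

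($\Leftarrow$): From a description $q$ we can effectively build a program that first runs the universal machine on $q$ and, if the result is $x$, computes $0^x10^\infty$. So there is a recursive function $b$ such that $0^\infty$ and all $0^x10^\infty$ with $H(x)\le n$ have indices at most $b(n)$.

For (a), let $L_n$ consist of all $x$ such that $0^x1$ is dead on $U_{b(n)}$. This set is cofinite because $0^\infty$ is isolated on that tree. It contains no $x$ with $H(x)\le n$, because for such $x$ the function $0^x10^\infty$ is on the tree.

For (b), let
$$W_{w(n,k)}=\{x\ge k:\varphi_{M(b(n),0^k)}(x){\downarrow}=0\}.$$
This set is cofinite for large $k$. If $x\ge k$ and $H(x)\le n$, then $M(b(n),0^k)$ computes a restriction of $0^x10^\infty$, so $x\notin W_{w(n,k)}$. $\square$

## 5. Application to random oracles

This section is devoted to the following two theorems.

**Theorem 5.1.** *For every Martin-Löf random oracle $A$, the following conditions are equivalent.*

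- (a) *$\mathrm{REC}\in\mathrm{BC}[A]$.*
- (b) *$\mathrm{REC}\in\mathrm{NV}''[A]$.*
- (c) *$A$ is high or $A$ is not 2-random.*

**Theorem 5.2.** *For every Martin-Löf random oracle $A$, the following conditions are equivalent.*

- (a) *$A$ is not 2-random.*
- (b) *$A$ bounds complexity explicitly.*
- (c) *$A$ computes a function $h$ such that $h(x)\le H(x)$ for all $x$ and $\lim_xh(x)=\infty$.*
- (d) *$A$ bounds complexity.*

We begin with Theorem 5.2. A large number $x$ provides the approximation $K_x$, and thereby helps to compress every string that $K$ helps to compress [22]. If the string is incompressible without help, then $x$ itself must be complex.

**Proof of Theorem 5.2.** (a) $\Rightarrow$ (b), (c): Fix $c_0$ with $H(\rho)\ge|\rho|-c_0$ for all $\rho\preceq A$. Let $H_x(\rho)$ be the least length of a description $q$ with $|q|\le x$ from which the universal machine with oracle $K_x$ produces $\rho$ within $x$ steps. If there is no such $q$, let $H_x(\rho)=\infty$.

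Concatenating a description of $x$ with a description relative to $K_x$ shows that, for a constant $c_1$,
$$H(\rho)\le H(x)+H_x(\rho)+c_1.$$
Moreover, for each $\rho$ we have $H_x(\rho)\le H^K(\rho)$ for almost all $x$. Define uniformly recursive sets
$$D(\rho,n)=\{x:H_x(\rho)<|\rho|-n-c_0-c_1\}.$$
If $\rho\preceq A$ and $x\in D(\rho,n)$, then
$$H(x)\ge H(\rho)-H_x(\rho)-c_1>n.$$
Since $A$ is not 2-random, for every $n$ there is a $\rho\preceq A$ with $H^K(\rho)<|\rho|-n-c_0-c_1$. For this $\rho$ the set $D(\rho,n)$ is cofinite.

To obtain (b), let $w(n,k)$ be an index for $D(A\restriction k,n)$. To obtain (c), let $h(x)$ be the largest $n\le x$ such that $x\in D(A\restriction k,n)$ for some $k\le x$, or 0 if there is none.

Each of (b) and (c) implies (d).

(d) $\Rightarrow$ (a): Fix an oracle machine that with oracle $A$ enumerates sets $L_n$ as in Definition 4.1. Let $E_{k,x}$ be the effectively open set of oracles with which it enumerates $x$ into the set numbered $3k$.

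For each $k$ run the following effective process, starting with $C=\emptyset$. Search for a number $x$ and a clopen set $D\subseteq E_{k,x}\setminus C$ with $\mu(D)>2^{-k}$. If they are found, select $x$, replace $C$ by $C\cup D$, and repeat.

Fewer than $2^k$ searches succeed. The final set $C_k$ can be computed from $k$ with oracle $K$, and all the sets $G_{k,x}=E_{k,x}\setminus C_k$ have measure at most $2^{-k}$.

A selected $x$ is determined by $k$ and by $k$ further bits that give the number of its search. So for large $k$ every selected $x$ satisfies $H(x)\le3k$, and hence $A\notin E_{k,x}$. It follows that $A\notin C_k$ for large $k$. As $L_{3k}$ is cofinite, for each such $k$ we have $A\in G_{k,x}$ for almost all $x$. By Lemma 2.5, $A$ is not 2-random. $\square$

For the remaining part of Theorem 5.1 we need some notation, which is used again in Section 6. Suppose an oracle machine decides, with oracle $A$, membership in trees $U_0,U_1,\dots$. Let $E(n,\tau)$ be the set of oracles $X$ for which there are $m\ge n$ and $\ell$ such that the machine with oracle $X$ rejects from tree $m$ all strings of length $\ell$ compatible with $\tau$. These sets are uniformly effectively open. They satisfy $E(n,\tau)\subseteq E(n,\tau')$ for $\tau\preceq\tau'$, and
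$$A\in E(n,\tau)\iff\tau\text{ is dead on some }U_m\text{ with }m\ge n.\tag{1}$$

The next proof starts by increasing the measure of the oracles that err, as is usual in diagonalizations against probabilistic learners. Randomness then places $A$ among the erring oracles, and the absence of a dominating function lets us collect infinitely many errors on a single recursive function.

**Theorem 5.3.** *Let $B$ be recursive in a 2-random oracle. If $\mathrm{REC}\in\mathrm{NV}''[B]$, then $B$ is high.*

**Proof.** Let $B\le_TA$ with $A$ 2-random. By Theorem 3.2, there are uniformly $B$-recursive trees $U_m$ such that every member of $\mathrm{REC}_{0,1}$ is isolated on almost all of them. They are also uniformly $A$-recursive, so we can define $E(n,\tau)$ as above.

Fix an effective list of all strings without repetitions. For the $k$th string $\sigma$, run the following process, starting with $\tau=\sigma$ and $C=\emptyset$. Search for a string $\tau'\succeq\tau$ and a clopen set $C'$ such that
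$$C\subseteq C'\subseteq E(|\sigma|,\tau')\quad\text{and}\quad\mu(C')>\mu(C)+2^{-k}.$$
If they are found, replace $(\tau,C)$ by $(\tau',C')$ and repeat. By compactness the process is effective. It makes fewer than $2^k$ replacements, so its final pair $(\tau_\sigma,C_\sigma)$ can be computed with oracle $K$.

Since the last search fails, the sets
$$G_{k,x}=E(|\sigma|,\tau_\sigma0^x1)\setminus C_\sigma$$
have measure at most $2^{-k}$. The recursive function $\tau_\sigma0^\infty$ is isolated on some $U_m$ with $m\ge|\sigma|$. So by (1), we have $A\in E(|\sigma|,\tau_\sigma0^x1)$ for almost all $x$. Lemma 2.5 now implies that $A\in C_\sigma$ for almost all $\sigma$. Since $C_\sigma\subseteq E(|\sigma|,\tau_\sigma)$, we conclude that
$$\text{for almost all }\sigma,\ \tau_\sigma\text{ is dead on some }U_m\text{ with }m\ge|\sigma|.\tag{2}$$

For $s\ge|\sigma|$, let $\tau(\sigma,s)$ be the last value of $\tau$ of length at most $s$ that the process for $\sigma$ reaches within $s$ steps. This is a recursive function. Its values extend each other as $s$ grows and eventually equal $\tau_\sigma$.

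Being dead on some $U_m$ with $m\ge|\sigma|$ is r.e. in $B$. By (2), there is thus a nondecreasing $B$-recursive function $F$ with $F(n)>n$ such that, for all sufficiently long $\sigma$,
$$s\ge F(|\sigma|)\ \Longrightarrow\ \tau(\sigma,s)\text{ is dead on some }U_m\text{ with }m\ge|\sigma|.\tag{3}$$

Assume that $B$ is not high. Choose a strictly increasing recursive function $p$ with $p(n)>n$ for all $n$ and $p(n)>F(F(n))$ for infinitely many $n$. Let $a_0=0$ and $a_{r+1}=p(a_r)$. We claim that $F(a_r)\le a_{r+1}$ for infinitely many $r$. Otherwise, for all large $r$ and all $n$ with $a_r\le n<a_{r+1}$, we would have
$$F(F(n))\ge F(a_{r+1})>a_{r+2}=p(a_{r+1})>p(n),$$
contrary to the choice of $p$.

Define a recursive function $f$ by letting $f\restriction a_{r+1}$ be the string $\tau(f\restriction a_r,a_{r+1})$, padded with zeros to length $a_{r+1}$. By the claim and (3), for infinitely many $r$ there is an $m\ge a_r$ such that $f$ is not on $U_m$. This contradicts the choice of the trees. $\square$

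**Proof of Theorem 5.1.** The implication (a) $\Rightarrow$ (b) holds for all oracles, and (b) $\Rightarrow$ (c) follows from Theorem 5.3 with $B=A$. For (c) $\Rightarrow$ (a), a high oracle is omniscient by the theorem of Adleman and Blum [1]. A Martin-Löf random oracle that is not 2-random is omniscient by Theorems 5.2 and 4.2(b). $\square$

Highness cannot be dropped from Theorem 5.1(c), since the halting probability relative to $K$ is both 2-random and high. The other alternative yields omniscient oracles of little computational power.

**Corollary 5.4.** *Every Martin-Löf random oracle that is low or of hyperimmune-free degree is omniscient. In particular, there are omniscient oracles of hyperimmune-free degree that compute no complete consistent extension of Peano arithmetic.*

**Proof.** A 2-random set is neither recursive in $K$ nor of hyperimmune-free degree [7,18]. Martin-Löf random sets of hyperimmune-free degree exist by the Hyperimmune-Free Basis Theorem [12]. They do not compute $K$, whereas by Stephan [21] every Martin-Löf random set that computes a complete consistent extension of Peano arithmetic does. $\square$

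## 6. Relations between learning and prediction

Theorem 5.1 shows that, for Martin-Löf random oracles, learning and prediction agree on REC. We now extend this to all classes. By Remark 3.3, this means that the characterization of BC by Merkle and Stephan relativizes to these oracles.

We need two effective density facts of a known type; compare [2]. We include their proofs.

**Lemma 6.1.** *Let $A$ be 2-random.*

- (a) *If $O$ is effectively open and $A\notin O$, then $\mu_{A\restriction k}(O)\le1/2$ for almost all $k$.*
- (b) *If $O_0,O_1,\dots$ are uniformly effectively open and $A\in G=\bigcap_xO_x$, then $\mu_{A\restriction k}(G)>1/2$ for infinitely many $k$.*

**Proof.** (a) With oracle $K$, compute clopen sets $C_j\subseteq O$ with $\mu(O\setminus C_j)\le2^{-j}$. Let $V_j$ be the union of all $[\rho]$ with $\mu_\rho(O\setminus C_j)>1/2$. Summing over the minimal such $\rho$ gives $\mu(V_j)\le2^{1-j}$. So $A\notin V_j$ for some $j$. For all sufficiently long $\rho\preceq A$, the class $[\rho]$ is disjoint from $C_j$, and therefore $\mu_\rho(O)\le1/2$.

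(b) With oracle $K$, compute clopen sets $C_{j,x}\subseteq O_x$ with $\mu(O_x\setminus C_{j,x})\le2^{-j-x-1}$. For some $j$, the oracle $A$ is outside $\bigcup_x(O_x\setminus C_{j,x})$. Fix this $j$ and let $Q_s=\bigcap_{x\le s}C_{j,x}$. Then $A\in\bigcap_sQ_s\subseteq G$.

Suppose that $\mu_{A\restriction k}(G)\le1/2$ for all $k\ge k_0$. We define uniformly $K$-r.e. prefix-free sets $S_r$, starting with $S_0=\{A\restriction k_0\}$. For each $\rho\in S_r$, search for an $s$ with $\mu_\rho(Q_s)<2/3$. If one is found, put into $S_{r+1}$ a finite prefix-free set of extensions of $\rho$ that generates $Q_s\cap[\rho]$.

The open set generated by $S_r$ has measure at most $(2/3)^r$. The search succeeds whenever $\rho\preceq A$, so each of these open sets contains $A$. This contradicts 2-randomness. $\square$

**Theorem 6.2.** *Let $A$ be Martin-Löf random. A class of recursive functions is in $\mathrm{BC}[A]$ if and only if it is in $\mathrm{NV}''[A]$.*

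**Proof.** If $A$ is not 2-random, then both criteria contain REC. So let $A$ be 2-random and let $\mathcal S\subseteq\mathrm{REC}_{0,1}$ be in $\mathrm{NV}''[A]$. Take trees $U_m$ as in Theorem 3.2 and the sets $E(n,\tau)$ from Section 5. We remove the oracle from these trees by a majority vote above a finite part $\rho$ of the oracle. Let
$$P(n,\rho)=\{X:\mu_\rho(E(n,\tau))\le1/2\text{ for all }\tau\preceq X\}.$$
This is a $\Pi^0_1$ class whose index can be computed from $n$ and $\rho$. Let row $\langle n,\ell\rangle$ consist of recursive trees for the classes $P(n,A\restriction k)$ with $k\ge\ell$. We verify Theorem 3.1(c) for a given $f\in\mathcal S$.

For (i), choose $n$ such that $f$ is on all $U_m$ with $m\ge n$. The set $O=\bigcup_{\tau\preceq f}E(n,\tau)$ is effectively open because $f$ is recursive, and $A\notin O$ by (1). By Lemma 6.1(a), there is an $\ell$ such that $f\in P(n,A\restriction k)$ for all $k\ge\ell$.

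For (ii), consider any row $\langle n,\ell\rangle$ all of whose classes contain $f$. The function $f$ is isolated on some $U_m$ with $m\ge n$. So for some $x_0$,
$$A\in G=\bigcap_{x\ge x_0}E(n,f^x).$$
By Lemma 6.1(b), there is a $k\ge\ell$ with $\mu_{A\restriction k}(G)>1/2$. Then no member of $P(n,A\restriction k)$ extends any $f^x$ with $x\ge x_0$, so $f$ is isolated in this class. $\square$

Finally we show that Theorem 6.2 does not extend to all oracles. By the Low Basis Theorem [12] relative to $K$, fix a set $Z\ge_TK$ with $Z'\equiv_TK'$ that computes a member of every nonempty class of binary sequences that is $\Pi^0_1$ relative to $K$. Note that $K'\not\le_TZ$. A set of strings is DENSE if it contains an extension of every string.

**Lemma 6.3.** *Let $I$ be a $Z$-r.e. set such that $W_i$ is a dense set of strings for every $i\in I$. Then some $f\in\mathrm{REC}_{0,1}$ has a prefix in every $W_i$ with $i\in I$.*

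**Proof.** Given $e$, we effectively build an increasing sequence of strings, starting with the empty string. Let $\ell_s$ be the largest $\ell\le s$ such that $\varphi_e$ converges within $s$ steps on all arguments below $\ell$. At stage $s$, look for the least $i<\ell_s$ such that the current string has an extension in $W_{i,s}$ but no prefix in $W_{i,s}$. If there is one, pass to such an extension. In addition, append a 0 whenever $\ell_s$ increases.

If $\varphi_e$ is total, these strings converge to a member of $\mathrm{REC}_{0,1}$. Otherwise $\ell_s$ has a final value $\ell$. Since each $i$ is acted on at most once, the string changes only finitely often. Its final value then has a prefix in every dense $W_i$ with $i<\ell$.

Suppose the lemma fails. Then $\varphi_e$ is total if and only if there is an $i\in I$ such that $\varphi_e$ converges on $0,\dots,i$ and none of the strings built for $e$ has a prefix in $W_i$. As $K\le_TZ$, this condition is r.e. in $Z$. Nontotality is r.e. in $K$, so totality is decidable in $Z$. This contradicts $K'\not\le_TZ$. $\square$

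The construction below uses thin sets of forbidden moves and a compactness dichotomy. Related methods were used by Greenberg et al. [11] and Liu [15] to separate other properties of oracles.

**Theorem 6.4.** *There is an oracle $A$ that bounds complexity and is not omniscient. In particular, $\mathrm{REC}\in\mathrm{NV}''[A]$ and $\mathrm{REC}\notin\mathrm{BC}[A]$.*

**Proof.** The oracle will be an infinite sequence of pairs of numbers. Column $n$ of a set $Y$ of pairs is $\{x:(n,x)\in Y\}$. Call $Y$ $m$-thin if for every $n$ its column $n$ has at most $m2^n$ elements, and thin if it is $m$-thin for some $m$. A sequence of pairs avoids $Y$ if none of its entries is in $Y$.

A condition is a triple $(u,Y,r)$, where $u$ is a finite sequence of pairs, $Y$ is a thin $Z$-recursive set, and $r\in\mathbb N$. An extension of it is a condition $(uv,Y',r')$ such that $v$ avoids $Y$, $r'\ge r$, $Y'\supseteq Y$, and $Y'$ agrees with $Y$ on all columns below $r$. This relation is transitive.

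We start with the empty sequence, the 2-thin r.e. set $\{(n,x):H(x)\le n\}$, and $r=0$. We build a chain of extensions, and $A$ is the union of their first components. The chain carries out countably many tasks, some of which create countably many further tasks. By dovetailing, each task is eventually handled.

First, for each $n$ there is the task of making $r>n$, and for each pair there is the task of appending it unless it belongs to the current $Y$. Once $r>n$, column $n$ of $Y$ is a fixed finite set. Hence $L_n=\{x:(n,x)\text{ occurs in }A\}$ is cofinite. By the choice of the initial condition, all its members satisfy $H(x)>n$. So $A$ bounds complexity, and $\mathrm{REC}\in\mathrm{NV}''[A]$ by Theorem 4.2(a).

Second, for each oracle machine $\Phi$ there is the task of ensuring that $\Phi^A$ does not witness Theorem 3.1(b) for $\mathrm{REC}_{0,1}$. Let $(u,Y,r)$ be the current condition, where $Y$ is $m_0$-thin. For $m\ge m_0$, let $\mathcal Q_m$ be the class of all $m$-thin sets that agree with $Y$ on the columns below $r$. These columns are finite, so the $\mathcal Q_m$ are uniformly $\Pi^0_1$.

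Let $V(m,\tau)$ be the r.e. set of finite sequences $t$ such that, for some $n\ge m$, the computation $\Phi^t(n)$ converges and $\tau$ is dead on $T_{\Phi^t(n)}$. For a finite sequence $v$ let
$$\mathcal B(v,m,\tau)=\{B\in\mathcal Q_m:\text{no }v'\text{ with }uvv'\in V(m,\tau)\text{ avoids }B\}.$$
These classes are uniformly $\Pi^0_1$. We distinguish two cases.

*Case 1: There are $v$ avoiding $Y$, $m\ge m_0$ and $\sigma$ such that $\mathcal B(v,m,\sigma0^x1)$ is nonempty for every $x$.*

Apply the Low Basis Theorem to the product of these classes. This gives sets $B_x\in\mathcal B(v,m,\sigma0^x1)$ whose join is low. Consider the strings that are prefixes of the characteristic functions of $B_x$ for infinitely many $x$. They form an infinite binary tree, which is $\Pi^0_2$ in a low set and hence co-r.e. in $K$. So $Z$ computes an infinite branch $B$ of this tree. As $\mathcal Q_m$ is closed, $B\in\mathcal Q_m$. Pass to the extension $(uv,Y\cup B,r)$.

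Suppose that in the end $\Phi^A(n){\downarrow}=i$ for some $n\ge m$. This computation uses a prefix $uvv'$ of $A$, where $v'$ avoids $B$. Since $v'$ is finite, it also avoids $B_x$ for infinitely many $x$. For each such $x$ we have $uvv'\notin V(m,\sigma0^x1)$, so $\sigma0^x1$ is not dead on $T_i$. Thus the recursive function $\sigma0^\infty$ is isolated on none of the trees $T_{\Phi^A(n)}$ with $n\ge m$.

*Case 2: Otherwise.*

For every $v$ avoiding $Y$ and every $m\ge m_0$, the set
$$D(v,m)=\{\tau:\mathcal B(v,m,\tau)=\emptyset\}$$
is dense. By compactness these sets are uniformly r.e., and the relevant pairs $(v,m)$ form a $Z$-recursive set. By Lemma 6.3, there is an $f\in\mathrm{REC}_{0,1}$ with a prefix in each of them.

For each $m_1$ we create the task of putting $f$ off some tree $T_{\Phi^A(n)}$ with $n\ge m_1$. This task can be carried out from any later condition $(uv,Y',r')$, as follows. Choose $m\ge\max(m_0,m_1)$ such that $Y'$ is $m$-thin. Then $Y'\in\mathcal Q_m$. Since $v$ avoids $Y$, there is a $\tau\preceq f$ in $D(v,m)$. As $Y'\notin\mathcal B(v,m,\tau)$, some $v'$ avoids $Y'$ and satisfies $uvv'\in V(m,\tau)$. Passing to $(uvv',Y',r')$ completes the task. Consequently, $f$ is off $T_{\Phi^A(n)}$ for infinitely many $n$.

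In both cases $\Phi^A$ fails to witness Theorem 3.1(b). As $\Phi$ was arbitrary, $A$ is not omniscient. $\square$
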